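\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Optimal Sparse Approximations of Low-Rank Image Priors and the Exact
Distortion of Schatten Classes in $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two families of learned analysis priors are used for color images: weighted
$\ell_p^p$ penalties on the responses of color-mixing filters, and weighted
Schatten $\cS_p^p$ penalties on feature matrices with one row per channel. We
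ask how closely the first family can imitate the second when the number and the
size of its filters are unlimited, and we give an exact answer. For every
low-rank prior whose spatial filters are shared by the channels, an optimal
sparse approximation is the average of its grayscale version over all color
directions. No field of experts with nonnegative potentials does better. The
optimal multiplicative gap is $4/\pi$ for nuclear total variation, and
$(w_1+w_2+w_3)/((1+p)w_1)$ for the weighted Schatten potential with three
singular values. The proof rests on a convex-order inequality for Haar
orthogonal matrices. The same inequality determines the least distortion of a
linear embedding of the $d\times d$ Schatten class $\cS_p$ into $L_p$, for all
$d$ and all $0<p<\infty$. To our knowledge only its order of growth was known.
For the nuclear norm the distortion equals the projection constant of
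$d$-dimensional Euclidean space.
\end{abstract}

\begin{IEEEkeywords}
Analysis priors, $\ell_p$/$\cS_p$ quasi-norms, fields of experts, convex order,
zonoids, embeddings into $L_p$
\end{IEEEkeywords}

\section{Introduction}
In deblurring, super-resolution and demosaicking the measurements do not
determine the image stably, and variational methods supply the missing
information through a regularizer. Regularizers are now commonly fitted to
data. The designer then chooses only a parametric family, and it matters which
priors that family can express.

The most common family sums scalar potentials of filter responses. It contains
the $\ell_p^p$ analysis priors, fields of experts~\cite{Roth,Chen} and convex
ridge regularizers~\cite{Goujon}; see~\cite{Hertrich} for a recent comparison.
A second family arranges the responses of the color channels in a matrix and
penalizes its singular values, as in nuclear and structure tensor total
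variation~\cite{STV,Duran}.

Koshelev and Lefkimmiatis~\cite{KL}, extending~\cite{LK}, train both families
with one iteratively reweighted least squares (IRLS) network and compare them
on the same benchmarks. Their sparse priors use filters that mix the channels,
so they can also model correlations between colors. Neither family wins
throughout. On one deblurring benchmark, $\ell_1$ is ahead of $\cS_1$ by
$0.67$~dB while $\cS_p^p$ is ahead of $\ell_p^p$ by $0.31$~dB. This raises a
question that experiments with a fixed filter bank cannot settle. \emph{Given
enough color-mixing filters, how well can a sparse prior reproduce a low-rank
one?}

For a single unweighted feature matrix this is a question about embedding a
Schatten class into $L_p$. McCarthy~\cite{McCarthy} showed that for $p\ne2$ the
distortion is unbounded in the matrix size $d$. The work of Gordon and
Lewis~\cite{GL} and Pisier~\cite{Pisier} gives its order $d^{|1/p-1/2|}$ for
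fixed $1\le p<\infty$. Such estimates say little when $d=3$. They also do not
cover sums over overlapping patches, where the competitor may use filters
larger than a patch.

Exact results exist for neighboring problems. Schneider~\cite{Schneider} found
the best approximation of the cross-polytope by zonoids, the limits of dual
balls of $\ell_1$ analysis priors. Defant and Masty\l{}o~\cite{DM} computed the
absolutely summing norm of the finite-dimensional trace class. Closest to our
setting, Matthews, Wehner and Winter~\cite[Thm.~9]{MWW} showed that the uniform
quantum measurement is the single measurement that best approximates the trace
norm of traceless Hermitian matrices. Their functionals must be positive
semidefinite, whereas filters are arbitrary. Like these works, we average over
a symmetry group. Averaging leaves the singular values of the filters free,
however, and the main difficulty is to decide which of them are best.

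Our contributions are the following. \textbf{(1)} For every low-rank prior with
filters shared by the channels, we identify an optimal sparse approximation and
prove its optimality among all fields of experts with nonnegative potentials.
For a single feature matrix we prove that it is unique among $\ell_p^p$ priors
and their limits. \textbf{(2)} We find the exact gap between Schatten
potentials with different numbers of rows. \textbf{(3)} We determine the exact
distortion of finite-dimensional Schatten classes in $L_p$. \textbf{(4)} We
evaluate the gap for concrete convolutional priors. The proofs are given in the
Appendix.

\section{Problem Formulation and Optimal Approximation}
An image with $c$ channels and $n$ pixels is a matrix $X\in\R^{c\times n}$. We
call it \emph{monochrome} if $\rank X\le1$. We write $\ip{M}{X}=\tr(M^\T X)$,
$\|\cdot\|$ for the Euclidean norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular
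values, and $\|Z\|_{\cS_p}^p=\sum_j\sigma_j(Z)^p$. Random unit vectors are
uniform, random orthogonal matrices are Haar distributed, and separately
introduced random objects are independent. For $u\in\Sph^{d-1}$ put
\begin{equation}\label{eq:mu}
\mu_d=\mu_d(p)=\E|u_1|^p
=\frac{\Gamma(\frac d2)\,\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(\frac{d+p}2)},
\qquad \kappa_d=d\mu_d .
\end{equation}
Thus $\kappa_1=1$ and $\kappa_3=3/(1+p)$. Unless stated otherwise, $0<p\le1$.

\subsection{Low-Rank Priors and Their Sparse Competitors}
Let $K_1,\dots,K_\ell\in\R^{n\times q}$, not all zero. The matrix $XK_i$ holds
the responses of $q$ spatial filters at location $i$, with the same filters
applied to every channel. Put $r=\min(c,q)$ and fix weights
$0<w_{i1}\le\dots\le w_{ir}$. The low-rank prior of~\cite{KL} is then
\begin{equation}\label{eq:R}
\cR_\gamma(X)=\sum_{i=1}^{\ell}\sum_{j=1}^r
w_{ij}\big(\sigma_j^2(XK_i)+\gamma\big)^{p/2},\qquad \gamma\ge0 .
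\end{equation}
We write $\cR=\cR_0$ and note that
\begin{equation}\label{eq:eta}
0\le \cR_\gamma-\cR\le\eta:=\gamma^{p/2}\sum_{i,j}w_{ij},
\qquad \cR(VX)=\cR(X)\quad\text{for all }V\in O(c).
\end{equation}
The case $\ell=1$, $n=q$, $K_1=I$ is the potential function itself. We call it
the \emph{single-block} case.

An \emph{$\ell_p^p$ prior} is a finite sum $\Psi(X)=\sum_m|\ip{M_m}{X}|^p$,
with the weights absorbed into the filters $M_m\in\R^{c\times n}$. The filters
need not be local or convolutional. A \emph{generalized $\ell_p^p$ prior} is an
integral $\int|\ip{M}{X}|^p\,d\nu(M)$, where $\nu$ is a finite positive measure
on the unit sphere of $\R^{c\times n}$. To allow learned potentials, we also
consider \emph{$k$-row priors}, which are finite sums
\begin{equation}\label{eq:krow}
\Psi(X)=\sum_m\psi_m\big(\|L_m(X)\|_{\cS_p}\big),
\end{equation}
with arbitrary linear maps $L_m:\R^{c\times n}\to\R^{k\times q_m}$ and
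arbitrary Borel functions $\psi_m:[0,\infty)\to[0,\infty)$. The one-row priors
include $\ell_p^p$ priors, group-sparse priors, and fields of experts with even
nonnegative potentials.

The \emph{gap} $D_k$ is the infimum of the numbers $D$ for which some $k$-row
prior satisfies
\begin{equation}\label{eq:gap}
\Psi(X)\le\cR(X)\le D\,\Psi(X)\qquad\text{for all }X .
\end{equation}
Fields of experts with potentials that are not even cannot improve on $D_1$,
because replacing $\Psi(X)$ by $\frac12(\Psi(X)+\Psi(-X))$
preserves~\eqref{eq:gap}.

\subsection{Approximation via Color Averaging}
For $Z\in\R^{c\times q}$ and random $u\in\Sph^{c-1}$, $b\in\Sph^{q-1}$, define
\begin{equation}\label{eq:bar}
\bar\phi(Z)=\frac{\E\|Z^\T u\|^p}{\mu_c}=\frac{\E|u^\T Zb|^p}{\mu_c\mu_q},
\qquad
\bar\cR(X)=\sum_{i=1}^\ell w_{i1}\,\bar\phi(XK_i).
\end{equation}
In words, $\bar\cR$ projects the image onto a random color direction and
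applies the grayscale version of $\cR$. It is a generalized $\ell_p^p$ prior.
For $p=1$, $\bar\phi$ is a multiple of the support function of the Segre zonoid
of B\"urgisser and Lerario~\cite{BL}, so the function is not new. What we prove
is its optimality.

We need two lemmas. The first bounds the error of color averaging. The second
is the main technical result, and it allows us to exclude every other choice of
filters.

\begin{lemma}\label{lem:avg}
For $0<p\le2$ and $Z\in\R^{c\times q}$,
\[
\kappa_r^{-1}\|Z\|_{\cS_p}^p\le\bar\phi(Z)\le\|Z\|_{\cS_p}^p .
\]
Equality holds on the left if $\sigma_1(Z)=\dots=\sigma_r(Z)$, and on the right
if $\rank Z\le1$.
\end{lemma}

\begin{lemma}\label{lem:cx}
Let $B\in\R^{d\times d}$, and let $V\in O(d)$ and $u\in\Sph^{d-1}$ be random.
For every continuous convex $f:[0,\infty)\to\R$,
\begin{equation}\label{eq:cx}
\E f\big(\ip{B}{V}^2\big)\ \ge\ \E f\big(\|Bu\|^2\big).
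\end{equation}
The inequality is strict if $f$ is strictly convex and $\rank B\ge2$.
\end{lemma}

Call an image $X$ \emph{balanced} if $\cR(X)>0$ and
$\sigma_1(XK_i)=\dots=\sigma_r(XK_i)$ for every $i$. Balanced images exist in
the single-block case, and Section~\ref{sec:ex} gives convolutional examples.
Put
\[
D^*=\sup_{\cR(X)>0}\frac{\cR(X)}{\bar\cR(X)},
\qquad
\omega=\max_i\frac{w_{i1}+\dots+w_{ir}}{r\,w_{i1}} .
\]

\begin{theorem}\label{thm:main}
For every prior of the form~\eqref{eq:R} the following hold.
\begin{enumerate}
\item If a generalized $\ell_p^p$ prior satisfies $\Psi\le\cR$ on monochrome
images, then $\E\Psi(VX)\le\bar\cR(X)$ for all $X$, with $V\in O(c)$ random.
The prior $\bar\cR$ is the pointwise largest $O(c)$-invariant generalized
$\ell_p^p$ prior below $\cR$.
\item $D_1=D^*$. Every $D>D^*$ is achieved by an $\ell_p^p$ prior whose filters
are multiples of $u_m(K_ib_m)^\T$, with finitely many pairs $(u_m,b_m)$ that do
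not depend on $i$.
\item The bound $D\ge D^*$ for one-row priors remains valid if~\eqref{eq:gap}
is required only near $X=0$. It also remains valid if~\eqref{eq:gap} is relaxed
to $\Psi-C\le\cR\le D\Psi+C$ on all images, for any constant $C$.
\item $D^*\le\omega\kappa_r$, with equality if the weights do not depend on $i$
and a balanced image exists.
\end{enumerate}
\end{theorem}

By item 2, it is enough to use filters that are products of a color vector and
a spatial filter from the span of the original bank. Larger supports and
learned potentials cannot reduce the gap. By item 3 and~\eqref{eq:eta}, neither
can smoothing. For a single block, the product form of the filters is also
necessary.

\begin{theorem}\label{thm:unique}
In the single-block case with $r\ge2$, the only generalized $\ell_p^p$ prior
that satisfies~\eqref{eq:gap} with $D=D^*$ is $\bar\cR$. Every measure that
represents it is concentrated on rank-one filters and has no atoms.
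\end{theorem}

Item 3 of Theorem~\ref{thm:main} uses images of arbitrarily small or large
amplitude. IRLS relies on potentials that are concave in the squared response,
such as $(t^2+\gamma)^{p/2}$. For these the obstruction already appears on a
bounded set.

\begin{proposition}\label{prop:bounded}
Let $\Psi(X)=\sum_mf_m(\ip{M_m}{X}^2)$ with continuous concave
$f_m:[0,\infty)\to\R$. For any $X$, let $\mathcal B$ be the set of images $BX$
with $B\in\R^{c\times c}$ and $\sigma_1(B)\le1$. Then
\[
\max_{\mathcal B}(\cR_\gamma-\Psi)-\min_{\mathcal B}(\cR_\gamma-\Psi)
\ \ge\ \mu_c\big(\cR(X)-\bar\cR(X)\big)-\eta .
\]
\end{proposition}

For $c=r=3$, $p=1$, unit weights and a balanced $X$, the right side is
$\cR(X)/6-\eta$, while the range of $\cR$ on $\mathcal B$ is $[0,\cR(X)]$.

\section{Smaller Feature Matrices and Embeddings}
\subsection{The Gap Between Low-Rank Priors}
One may also try to replace a large singular value decomposition by many small
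ones. For $p=1$, this is a rectangular analogue of approximation by the
operatopes of O'Reilly and Chandrasekaran~\cite{OC}.

\begin{theorem}\label{thm:rows}
For $1\le k\le r$ we have $D^*/\kappa_k\le D_k\le\omega\kappa_r/\kappa_k$. If
the weights do not depend on $i$ and a balanced image exists, then
$D_k=\omega\kappa_r/\kappa_k$.
\end{theorem}

\subsection{Exact Distortion of Schatten Classes}
Let $\Delta_d(p,s)$ be the infimum of the numbers $\Delta$ for which some
linear map $T$ from $\R^{d\times d}$ into an $L_s$ space satisfies
$\|TZ\|_{L_s}\le\|Z\|_{\cS_p}\le\Delta\|TZ\|_{L_s}$ for all $Z$.

\begin{theorem}\label{thm:dist}
Let $d\ge1$, $s<\infty$ and $\rho=d^{1/p}\mu_d(s)^{1/s}$. Then
\[
\Delta_d(p,s)=
\begin{cases}
\rho, & 0<p\le s\le2,\\
1/\rho, & 2\le s\le p\le\infty .
\end{cases}
\]
The infimum is attained by a multiple of the map that sends $Z$ to the function
$(u,b)\mapsto u^\T Zb$ on $\Sph^{d-1}\times\Sph^{d-1}$.
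\end{theorem}

The choice $s=p$ covers all $0<p<\infty$. For the nuclear norm we obtain
\[
\Delta_d(1,1)=\frac{d\,\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)}
\sim\sqrt{\frac{2d}{\pi}},
\]
which is the projection constant of $\ell_2^d$~\cite{Grunbaum,Rutovitz}.

\section{Examples}\label{sec:ex}
Let $c=3$, and let the weights $w_j$ be independent of the location. Take
zero-mean filters $h_1,\dots,h_q$ on $\mathbb Z^2$, applied as a valid
convolution, so that $(XK_i)_{am}=\sum_t h_m(t)X_a(i+t)$. The two ramp images
$t\mapsto t_1$ and $t\mapsto t_2$ then have responses $g_1,g_2\in\R^q$ that do
not depend on $i$. We assume that $g_1$ and $g_2$ are linearly independent.

\textbf{General filter banks.} Two linear combinations of the ramps have
orthonormal responses. Place them in two channels and set the third to zero.
Every feature matrix then has nonzero singular values $1,1$, and
$\bar\phi=\E(u_1^2+u_2^2)^{p/2}/\mu_3=1/\mu_2$ by~\eqref{eq:proj} below. Hence
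$D^*\ge(1+w_2/w_1)\mu_2$. For $p=1$ and unit weights, every such bank therefore
has $4/\pi\le D_1\le3/2$.

\textbf{Nuclear total variation.} Here the filters are the two first
differences, so $r=2$ and the image just constructed is balanced. The gap is
exactly $4/\pi$.

\textbf{Symmetric filter banks.} Suppose that $h_m(-t)=\pm h_m(t)$ for each
$m$, and that the response $\pm g_3$ of the checkerboard $(-1)^{t_1+t_2}$ is
nonzero. The vectors $g_1,g_2$ are supported on the odd filters and $g_3$ on
the even ones. Placing the checkerboard divided by $\|g_3\|$ in the third
channel gives a balanced image. Thus
\[
D_1=\frac{w_1+w_2+w_3}{(1+p)\,w_1}.
\]
Orthogonal mixing of the filters leaves $\cR$ unchanged, so this formula holds
for every orthonormal basis of the $24$-dimensional space of zero-mean
$5\times5$ filters. Table~\ref{tab} lists some values. The gap grows as $p$
decreases and as the later weights grow relative to $w_1$. These are the two
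devices used in~\cite{KL} to promote low rank more strongly.

\begin{table}[h]
\centering
\caption{Gaps for unit weights when a balanced image exists.}\label{tab}
\begin{tabular}{lcccc}
\hline
 & $p=1$ & $p=0.9$ & $p=0.5$ & $p=0.4$\\\hline
$r=2$, best one-row prior: $\kappa_2$ & 1.27 & 1.31 & 1.53 & 1.60\\
$r=3$, best one-row prior: $\kappa_3$ & 1.50 & 1.58 & 2.00 & 2.14\\
$r=3$, best two-row prior: $\kappa_3/\kappa_2$ & 1.18 & 1.20 & 1.31 & 1.34\\
$r=3$, Frobenius group penalty: $3^{1-p/2}$ & 1.73 & 1.83 & 2.28 & 2.41\\\hline
\end{tabular}
\end{table}

\textbf{Reconstruction.} Let $F\ge0$ be any data term. If~\eqref{eq:gap} holds
and $\hat X$ minimizes $F+\Psi$, then
$(F+\cR)(\hat X)\le D\,(F+\Psi)(\hat X)\le D\inf(F+\cR)$. For $p=1$ and unit
weights the lower bound also has a meaning for denoisers. Let $C_\Psi$ be the
set of inputs that the proximal map of an $\ell_1$ prior $\Psi$ sends to zero,
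and define $C_\cR$ likewise. The two priors are the support functions of these
sets, so $C_\Psi\subset C_\cR\subset D\,C_\Psi$ forces $D\ge D^*$.

\section{Conclusions}
Low-rank color priors are in general not limits of sparse priors. We have
computed the distance between the two families and shown that color averaging
realizes it. The same argument gives the exact distortion of Schatten classes
in $L_p$. These results compare regularizers in the worst case, and they do not
predict which family attains the higher PSNR on natural images. We leave open
the exact value of $D_k$ for $1<k<r$ when no balanced image exists, and the
smallest number of filters needed to come within $\varepsilon$ of $D^*$.

\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:avg}}
We prove a more general estimate, which is also needed for
Theorem~\ref{thm:rows}. The second formula for $\bar\phi$ in~\eqref{eq:bar} is
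invariant under transposition, so we may assume that $Z$ has $r$ rows. Let $P$
consist of the first $k$ rows of a random matrix in $O(r)$, and put
$\bar\phi_k(Z)=(\mu_k/\mu_r)\,\E\|PZ\|_{\cS_p}^p$. Then $\bar\phi_1=\bar\phi$.
We claim that
\begin{equation}\label{eq:phik}
\frac{\kappa_k}{\kappa_r}\|Z\|_{\cS_p}^p\le\bar\phi_k(Z)\le\|Z\|_{\cS_p}^p .
\end{equation}
Each column $Pe_j$ is distributed as the first $k$ coordinates of a random
$u\in\Sph^{r-1}$. Its direction is uniform and independent of its length.
Therefore
\begin{equation}\label{eq:proj}
\E\|Pe_j\|^p=\mu_r/\mu_k,\qquad \E\|Pe_j\|^2=k/r .
\end{equation}
By orthogonal invariance we may replace $Z$ by
$\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$. For a positive semidefinite
$A$ and a unit vector $y$, Jensen's inequality gives
$y^\T A^{p/2}y\le(y^\T Ay)^{p/2}$. Taking $A=\Sigma P^\T P\Sigma$ and $y=e_j$,
and summing over $j$, we get
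\[
\|P\Sigma\|_{\cS_p}^p\le\sum_j\sigma_j^p\|Pe_j\|^p .
\]
Taking $A=\Sigma^2$ and $y=P^\T y_l$, where $y_1,\dots,y_k$ are orthonormal
eigenvectors of $P\Sigma^2P^\T$, and summing over $l$, we get
\[
\|P\Sigma\|_{\cS_p}^p\ge\tr(P\Sigma^pP^\T)=\sum_j\sigma_j^p\|Pe_j\|^2 .
\]
Expectations and~\eqref{eq:proj} give~\eqref{eq:phik}. The upper estimate is an
equality when $\rank\Sigma\le1$, and the lower one when $\Sigma$ is a multiple
of $I$. \qed

\subsection{Proof of Lemma~\ref{lem:cx}}
Let $V_1,\dots,V_d$ be the columns of $V$. We first show that for all
$a_1,\dots,a_d\in\R^d$ and all continuous convex $f$,
\begin{equation}\label{eq:frame}
\E f\Big(\sum_{j=1}^d(a_j^\T V_j)^2\Big)\ \ge\
\E f\Big(\sum_{j=1}^d\|a_j\|^2u_j^2\Big).
\end{equation}
We use induction on $d$. For $d=1$ the two sides agree. Let $d\ge2$. Both sides
are invariant under permutations of the $a_j$, so we may assume that $a_1$ is
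the longest.

Condition on $V_1=v$. The other columns form a Haar distributed orthonormal
basis of $v^\perp$, and the projection of $a_j$ onto $v^\perp$ has squared
length $\|a_j\|^2-(a_j^\T v)^2$. Apply the induction hypothesis in $v^\perp$ to
the function $t\mapsto f((a_1^\T v)^2+t)$. With a random
$\theta=(\theta_2,\dots,\theta_d)\in\Sph^{d-2}$ independent of $v$, the left
side of~\eqref{eq:frame} is at least
\begin{equation}\label{eq:quad}
\E f\Big((a_1^\T v)^2+\sum_{j\ge2}\big(\|a_j\|^2-(a_j^\T v)^2\big)\theta_j^2\Big)
=\E f(v^\T Av),
\end{equation}
where
\[
A=a_1a_1^\T+\tau I-C,\qquad C=\sum_{j\ge2}\theta_j^2a_ja_j^\T,\qquad
\tau=\tr C=\sum_{j\ge2}\theta_j^2\|a_j\|^2\le\|a_1\|^2 .
\]

Now fix $\theta$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of
$A$. They are nonnegative because $0\preceq C\preceq\tau I$. For unit vectors
$y\perp a_1$ we have $y^\T Ay\le\tau$, so the min-max principle gives
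$\lambda_2\le\tau$. Since $\tr A=\|a_1\|^2+(d-1)\tau$, it follows that
\[
\lambda_1+\dots+\lambda_m\ \ge\ \tr A-(d-m)\tau=\|a_1\|^2+(m-1)\tau,
\qquad 1\le m\le d,
\]
with equality for $m=d$. Thus $\lambda$ majorizes the nonincreasing vector
$\lambda'=(\|a_1\|^2,\tau,\dots,\tau)$. Equivalently, $\lambda'$ is a convex
combination of permutations of $\lambda$~\cite{MOA}. The function
$\lambda\mapsto\E_vf(\sum_j\lambda_jv_j^2)$ is convex and symmetric, and $v$ is
rotation invariant. Hence
\[
\E_vf(v^\T Av)\ \ge\ \E_vf\big(\|a_1\|^2v_1^2+\tau(1-v_1^2)\big).
\]
The vector $(v_1,\sqrt{1-v_1^2}\,\theta)$ is uniform on $\Sph^{d-1}$, so the
average of the right side over $\theta$ is the right side of~\eqref{eq:frame}.
Together with~\eqref{eq:quad}, this completes the induction.

To prove~\eqref{eq:cx}, we may assume by invariance that $B$ is diagonal with
entries $\beta_1\ge\dots\ge\beta_d\ge0$. Multiplying the columns of $V$ by
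independent random signs $\epsilon_j$ does not change its law. Jensen's
inequality in the signs, followed by~\eqref{eq:frame} with $a_j=\beta_je_j$,
gives
\[
\E f(\ip BV^2)=\E f\Big(\Big(\sum_j\epsilon_j\beta_jV_{jj}\Big)^2\Big)
\ge\E f\Big(\sum_j\beta_j^2V_{jj}^2\Big)\ge\E f(\|Bu\|^2).
\]
If $\beta_2>0$, the coefficient $2\beta_1\beta_2V_{11}V_{22}$ of
$\epsilon_1\epsilon_2$ in the square is almost surely nonzero. The square is
then a nonconstant function of the signs, and the first inequality is strict
for strictly convex $f$. \qed

\subsection{The Comparison Inequality and Proposition~\ref{prop:bounded}}
Let $u,v\in\Sph^{c-1}$ and $V\in O(c)$ be random. We compare the recolored and
dimmed image $v_1VX$ with the monochrome image $vu^\T X$. For a filter $M$ put
$B=MX^\T$. Then $\ip M{VX}=\ip BV$ and $\ip M{vu^\T X}=v^\T Bu$, and the latter
has the law of $v_1\|Bu\|$. For continuous concave $f$, apply
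Lemma~\ref{lem:cx} to $t\mapsto-f(v_1^2t)$, conditionally on $v_1$. This gives
\begin{equation}\label{eq:cmp}
\E f\big(\ip M{v_1VX}^2\big)\le\E f\big(\ip M{vu^\T X}^2\big).
\end{equation}
For convex $f$ the inequality is reversed. For strictly concave $f$ it is
strict whenever $\rank(MX^\T)\ge2$.

The matrix $vu^\T XK_i$ has rank at most one, and its largest singular value is
$\|(XK_i)^\T u\|$. Consequently,
\begin{equation}\label{eq:Rtest}
\E\cR(v_1VX)=\mu_c\cR(X),\qquad \E\cR(vu^\T X)=\mu_c\bar\cR(X).
\end{equation}
For $\Psi$ as in Proposition~\ref{prop:bounded}, relations \eqref{eq:eta},
\eqref{eq:cmp} and~\eqref{eq:Rtest} yield
\[
\E(\cR_\gamma-\Psi)(v_1VX)-\E(\cR_\gamma-\Psi)(vu^\T X)
\ge\mu_c\big(\cR(X)-\bar\cR(X)\big)-\eta .
\]
Both random images lie in $\mathcal B$, so the proposition follows. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:rows}}
\emph{Upper bounds.} The weights increase and the singular values decrease. By
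Chebyshev's sum inequality,
\begin{equation}\label{eq:cheb}
w_{i1}\|Z\|_{\cS_p}^p\le\sum_jw_{ij}\sigma_j(Z)^p
\le\omega\,w_{i1}\|Z\|_{\cS_p}^p .
\end{equation}
Lemma~\ref{lem:avg} now gives $\bar\cR\le\cR\le\omega\kappa_r\bar\cR$. If the
weights do not depend on $i$, the last inequality is an equality at every
balanced image. This proves item 4 of Theorem~\ref{thm:main}.

The function $(u,b,Z)\mapsto|u^\T Zb|^p$ is uniformly continuous on the product
of the three unit spheres, and $\bar\phi$ is bounded away from zero on the unit
sphere. Hence, for every $\varepsilon>0$, a rescaled Riemann sum
$\phi_\varepsilon(Z)=\sum_m\alpha_m|u_m^\T Zb_m|^p$ with $\alpha_m\ge0$
satisfies $\bar\phi/(1+\varepsilon)\le\phi_\varepsilon\le\bar\phi$. The
$\ell_p^p$ prior $\sum_iw_{i1}\phi_\varepsilon(XK_i)$ has the filters described
in item 2 and satisfies~\eqref{eq:gap} with $D=(1+\varepsilon)D^*$.

In the same way we discretize the average over $P$ in $\bar\phi_k$, after
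transposing the feature matrices if $c>q$. By~\eqref{eq:phik}
and~\eqref{eq:cheb}, this gives $D_k\le\omega\kappa_r/\kappa_k$.

\emph{Lower bound for generalized $\ell_p^p$ priors.} Suppose that $\Psi\le\cR$
on monochrome images. Integrate~\eqref{eq:cmp} with $f(t)=t^{p/2}$ against
$\nu$, and use~\eqref{eq:Rtest}:
\begin{equation}\label{eq:chain}
\mu_c\,\E\Psi(VX)\le\E\Psi(vu^\T X)\le\E\cR(vu^\T X)=\mu_c\bar\cR(X).
\end{equation}
Since $\bar\cR$ is $O(c)$-invariant and lies below $\cR$, this proves item 1.
If in addition $\cR\le D\Psi$, then
\begin{equation}\label{eq:low}
\cR(X)=\E\cR(VX)\le D\,\E\Psi(VX)\le D\,\bar\cR(X)
\end{equation}
for all $X$, so $D\ge D^*$.

\emph{Reduction to power potentials.} Let $\Psi$ be a $k$-row prior that
satisfies one of the two relaxed conditions of item 3. Both are implied
by~\eqref{eq:gap}. We average over scales. Take $J_N=[-2N,-N]$ in the local
case and $J_N=[N,2N]$ in the case of an additive constant, and set
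\[
\Psi_N(X)=\frac1N\int_{J_N}e^{-pt}\,\Psi(e^tX)\,dt .
\]
Every term of~\eqref{eq:krow} is nonnegative, and hence at most $\Psi$. If
$L_m\ne0$, evaluating along a ray on which $L_m$ does not vanish shows that
$\chi_m(t)=e^{-pt}\psi_m(e^t)$ is bounded near $-\infty$ in the local case and
near $+\infty$ in the other case. Along a subsequence, the finitely many
averages $N^{-1}\int_{J_N}\chi_m$ therefore converge to limits $\alpha_m\ge0$.
Put $\alpha_m=0$ if $L_m=0$.

Fix $X$ and let $z=\|L_m(X)\|_{\cS_p}$. If $z>0$, the $m$-th term of
$\Psi_N(X)$ equals
\[
\frac{z^p}N\int_{J_N+\log z}\chi_m=\frac{z^p}N\int_{J_N}\chi_m+O(1/N),
\]
which tends to $\alpha_mz^p$. If $z=0$, the term tends to zero, because
$\psi_m(0)=0$ in the local case and $e^{-pt}\to0$ on $J_N$ in the other. The
contribution of the constant $C$ vanishes for the latter reason too. Since
$\cR$ is $p$-homogeneous, the limit
$\Psi_\infty(X)=\sum_m\alpha_m\|L_m(X)\|_{\cS_p}^p$ satisfies
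$\Psi_\infty\le\cR\le D\Psi_\infty$ everywhere.

\emph{Lower bound for $k$-row priors.} Append zero columns so that $q_m\ge k$,
and put $\Psi'(X)=\sum_m\alpha_m\bar\phi(L_m(X))$, with $\bar\phi$ formed for
$k\times q_m$ matrices. This is a generalized $\ell_p^p$ prior, and
$\Psi'\le\Psi_\infty\le\kappa_k\Psi'$ by Lemma~\ref{lem:avg}. Thus
$\Psi'\le\cR\le D\kappa_k\Psi'$, and~\eqref{eq:low} gives $D\kappa_k\ge D^*$.
For $k=1$ this completes items 2 and 3. For general $k$, together with item 4,
it completes Theorem~\ref{thm:rows}. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}
By transposition we may assume $c\le q$. The prior $\bar\cR$
satisfies~\eqref{eq:gap} with $D=D^*$. Let $\Psi$, with representing measure
$\nu$, be any generalized $\ell_p^p$ prior that does so. Every $X$ with
orthonormal rows is balanced, so $\cR(X)=D^*\bar\cR(X)$. For such $X$, all
inequalities in~\eqref{eq:low} and~\eqref{eq:chain} are equalities.

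Equality in the first step of~\eqref{eq:chain} and the strict form
of~\eqref{eq:cmp} imply $\rank(MX^\T)\le1$ for $\nu$-almost every $M$. This
holds simultaneously for a countable dense set of such $X$. If $\rank M\ge2$,
then $\rank(MX^\T)\ge2$ whenever the row space of $X$ contains that of $M$, and
also for all nearby $X$. Hence $\nu$ is concentrated on rank-one matrices, and
\[
\Psi(X)=\int|a^\T Xb|^p\,d\tilde\nu(a,b),
\]
where $\tilde\nu$ is the lift of $\nu$ to $\Sph^{c-1}\times\Sph^{q-1}$,
symmetrized under sign changes of each variable.

Equality in the second step of~\eqref{eq:chain} and continuity give $\Psi=\cR$
on all rank-one matrices. That is,
\begin{equation}\label{eq:cos}
\int|a^\T x|^p\,|b^\T y|^p\,d\tilde\nu(a,b)=w_{11}
\qquad\text{for all unit vectors }x,y .
\end{equation}
We use the following theorem~\cite{Neyman}: if $p>0$ is not an even integer, an
even finite measure on a sphere is determined by its integrals of the functions
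$a\mapsto|a^\T x|^p$. By the Jordan decomposition and the Hahn--Banach theorem,
these functions span a dense subspace of the even continuous functions. The
products in~\eqref{eq:cos} therefore span a dense subspace of the continuous
functions that are even in each variable, so~\eqref{eq:cos} determines
$\tilde\nu$. The uniform measure of mass $w_{11}/(\mu_c\mu_q)$
satisfies~\eqref{eq:cos} and must equal $\tilde\nu$. Thus $\Psi=\bar\cR$, and
$\nu$ has no atoms. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}
Write $\mu=\mu_d(s)$. Any linear map into $L_s$ has the form
$(TZ)(\xi)=\ip{M(\xi)}{Z}$, where the entries of $M$ are the images of the
matrix units. Suppose that $\|TZ\|_{L_s}\le\|Z\|_{\cS_p}\le\Delta\|TZ\|_{L_s}$,
and put $\Phi(Z)=\|TZ\|_{L_s}^s$. We integrate~\eqref{eq:cmp} over $\xi$, with
$c=n=d$, $X=I$ and $f(t)=t^{s/2}$. Note that $\|V\|_{\cS_p}=d^{1/p}$ and
$\|vu^\T\|_{\cS_p}=1$. For $s\le2$ the function $f$ is concave, and
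\[
\mu\,d^{s/p}\Delta^{-s}\le\mu\,\E\Phi(V)\le\E\Phi(vu^\T)\le1 ,
\]
so $\Delta\ge\rho$. For $s\ge2$ it is convex, and
\[
\mu\,d^{s/p}\ge\mu\,\E\Phi(V)\ge\E\Phi(vu^\T)\ge\Delta^{-s},
\]
so $\Delta\ge1/\rho$.

For the matching embedding, put
\[
\bar\Phi(Z)=\mu^{-2}\,\E|u^\T Zb|^s
=\mu^{-1}\,\E\Big(\sum_j\sigma_j(Z)^2u_j^2\Big)^{s/2}.
\]
If $p\le s\le2$, Lemma~\ref{lem:avg} and the usual comparison of $\ell_p$
quasi-norms give
\begin{equation}\label{eq:four}
(d\mu)^{-1}\|Z\|_{\cS_s}^s\le\bar\Phi(Z)\le\|Z\|_{\cS_s}^s,
\qquad
d^{1/s-1/p}\|Z\|_{\cS_p}\le\|Z\|_{\cS_s}\le\|Z\|_{\cS_p}.
\end{equation}
If $2\le s\le p$, all four inequalities in~\eqref{eq:four} are reversed. For
the first two this follows from
\[
\sum_j\sigma_j^s|u_j|^s\le\Big(\sum_j\sigma_j^2u_j^2\Big)^{s/2}
\le\sum_j\sigma_j^su_j^2 .
\]
In both cases $\bar\Phi(Z)^{1/s}$ lies between $\|Z\|_{\cS_p}/\rho$ and
$\|Z\|_{\cS_p}$. The stated map therefore attains the lower bound. \qed

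\end{document}
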